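# A Marchenko–Pastur Barrier for Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N\times n$ matrices with $n\to\infty$ and $n/N\to\lambda\in(0,1]$. We show that a linear space of such matrices, of dimension much larger than $n$, contains either a matrix of small rank or one whose singular values asymptotically decay at least as fast as those of a Gaussian matrix. For every concave penalty, we deduce an upper bound on the uniformly recoverable rank. It holds for all linear measurement maps whose null space has dimension much larger than $n$, and Gaussian maps attain it when this dimension is also $o(n^2)$. For square matrices, the bound is $(0.2763\ldots+o(1))\,n$ for the nuclear norm. For the Schatten $p$-quasinorm, the constant increases strictly to $1/2$ as $p$ decreases to $0$.

*Key words and phrases:* low-rank recovery, concave minimization, null space property, Marchenko–Pastur law, matrix Dyson equation

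*AMS classification:* 15A18, 60B20, 90C26.

---

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $N\ge n$, and let $f:\mathbb R_+\to\mathbb R_+$ be concave, not identically zero, with $f(0)=0$. For a linear map $\mathcal A:\mathbb K^{N\times n}\to\mathbb K^m$, let $r_f(\mathcal A)$ be the largest $r\le n$ such that each $X$ of rank at most $r$ is the only minimizer of $\sum_jf(\sigma_j(Z))$ subject to $\mathcal A(Z)=\mathcal A(X)$. Using the concave Mirsky inequality, Foucart [5, Theorem 2] showed that $r_f(\mathcal A)\ge r$ exactly when
$$\sum_{j\le r}f(\sigma_j(M))<\sum_{j>r}f(\sigma_j(M))\qquad\text{for all }M\in\ker\mathcal A\setminus\{0\}.\tag{1}$$
The argument applies to both fields. He deduced that $r_f(\mathcal A)\ge r_{\rm id}(\mathcal A)$, so a concave penalty never does worse than the nuclear norm. This leaves open how much better it can do, and whether well-designed measurements could let the nuclear norm catch up.

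Thresholds for nuclear norm minimization with Gaussian measurements were studied in [13, 14], but they do not constrain other maps. Dimension counting (see [4]) applies to all complex maps and gives $\dim\ker\mathcal A\le(N-2r)(n-2r)$. This does not distinguish between penalties, and it allows ranks up to $n/2$. For sparse vectors, limits of $\ell_1$-minimization valid for all maps come from the neighborliness of centrally symmetric polytopes [3, 12].

We determine the corresponding ceiling for matrices, for every concave penalty. For $n\times n$ matrices, one consequence is that no linear map with $0.99\,n^2$ measurements, or even with $n^2-n\log n$, lets nuclear norm minimization recover all matrices of rank $0.28\,n$ when $n$ is large.

The obstruction is a property of linear spaces of matrices. Throughout, $n\to\infty$, possibly along a subsequence, and $n/N\to\lambda\in(0,1]$. The *profile* of an $N\times n$ matrix $M$ is
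$$s_M(u):=\sigma_{\lceil un\rceil}(M),\qquad 0<u<1.$$
For a Gaussian matrix with independent centered entries of variance $1/N$, the profile converges [11] to the decreasing function $q$ defined by
$$u=\int_{q(u)}^{1+\sqrt\lambda}\frac{\sqrt{((1+\sqrt\lambda)^2-x^2)(x^2-(1-\sqrt\lambda)^2)}}{\pi\lambda x}\,dx.\tag{2}$$
The main result says that no large space of matrices can keep all its profiles flatter than $q$.

**Theorem 1.** Let $0<\rho<1$, and let $L_n$ be real-linear subspaces of $\mathbb C^{N\times n}$ with $\dim L_n/n\to\infty$. Assume that every nonzero element of $L_n$ has rank larger than $\rho n$. Then there are $M_n\in L_n$ such that, along a subsequence,
$$s_{M_n}\to w\,q\qquad\text{almost everywhere on }(0,1),$$
where $w:(0,1)\to[0,\infty]$ is nonincreasing, $w\ge1$ on $(0,\rho)$, and $w\le1$ on $(\rho,1)$.

The closest result known to us is the determinant formula of Mai and Speicher [10] for matrix-valued semicircular elements. It concerns the geometric mean of the singular values, whereas we need to compare all quantiles. Step 1 below combines the ideas of Lewis's position [9] and operator scaling [6]. Step 2 uses the balanced polar decomposition of Ajanki, Erdős, and Krüger [1].

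We also use the following facts. Let $\mathcal X=\sum_\alpha\xi_\alpha\mathcal C_\alpha$, where the $\mathcal C_\alpha$ are Hermitian of size $n'$ and the $\xi_\alpha$ are independent standard real Gaussians. Set
$$\eta(Z):=\sum_\alpha\mathcal C_\alpha Z\mathcal C_\alpha,\qquad \varsigma^2:=\|\eta(I)\|,\qquad v^2:=\sup_{\|Z\|_F\le1}\sum_\alpha|\operatorname{tr}(\mathcal C_\alpha Z)|^2.$$
For $\operatorname{Im}z>0$, the matrix Dyson equation
$$G(z)^{-1}=zI-\eta(G(z))\tag{3}$$
has a unique solution with negative definite imaginary part [8]. This solution is the expected resolvent of the associated semicircular element [7]. In particular, $G$ is analytic, $zG(z)\to I$ at infinity, and
$$\operatorname{tr}G(z)=\int\frac{d\nu(\tau)}{z-\tau}$$
for a positive measure $\nu$ of mass $n'$ on $[-2\varsigma,2\varsigma]$. Finally, Bandeira, Boedihardjo, and van Handel [2, Theorem 2.8] proved that, for an absolute constant $C$,
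$$\big\|\mathbb E(zI-\mathcal X)^{-1}-G(z)\big\|\le C\,v^2\varsigma^2\,(\operatorname{Im}z)^{-5}.\tag{4}$$

*Proof of Theorem 1.* Put $n':=N+n$, and call $\begin{bmatrix}0&M\\M^*&0\end{bmatrix}$ the dilation of $M$. The proof has four steps. We choose a Gaussian element of $L_n$, prove a density bound for the Dyson equation, transfer this bound to the Gaussian element, and integrate it.

**Step 1:** Let $d:=\dim L_n$ and $k:=\lfloor\rho n\rfloor$, with $n$ large enough that $k\ge1$. We claim that there are positive definite $A,B$ and a basis $E_1,\dots,E_d$ of $L_n$ for which $F_\alpha:=A^{1/2}E_\alpha B^{1/2}$ satisfy
$$\operatorname{Re}\operatorname{tr}(F_\alpha^*F_\beta)=\frac kd\,\delta_{\alpha\beta},\qquad\sum_\alpha F_\alpha F_\alpha^*=I-A,\qquad\sum_\alpha F_\alpha^*F_\alpha=I-B.\tag{5}$$

Let $\Gamma(A,B)$ be the matrix of the quadratic form $M\mapsto\|A^{1/2}MB^{1/2}\|_F^2$ in an orthonormal basis of $L_n$. Consider
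$$J(A,B):=\frac kd\log\det\Gamma(A,B)+\operatorname{tr}A+\operatorname{tr}B-\log\det A-\log\det B.$$
By compactness and the rank assumption, there is $c_n>0$ such that $\sigma_{k+1}(M)\ge c_n$ on the unit sphere of $L_n$. Let $a_j,b_j$ be the eigenvalues of $A,B$ in increasing order. Submultiplicativity of the norms of $(k+1)$st compound matrices gives, on that sphere,
$$\|A^{1/2}MB^{1/2}\|_F^2\ge c_n^2\prod_{j\le k+1}(a_jb_j)^{1/(k+1)}.$$
The right side is therefore a lower bound for every eigenvalue of $\Gamma(A,B)$. Up to a constant, $J$ is thus at least a sum of terms $x-\theta\log x$, one for each eigenvalue $x$ of $A$ or $B$, with $\theta\in\{1/(k+1),1\}$. Hence $J$ attains its minimum.

At a minimizer, choose the basis $(E_\alpha)$ so that the first identity in (5) holds. Using this basis to compute $\Gamma$ changes $J$ only by a constant. Differentiating then gives
$$A^{-1}=I+\sum_\alpha E_\alpha BE_\alpha^*,\qquad B^{-1}=I+\sum_\alpha E_\alpha^*AE_\alpha.$$
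These are equivalent to the other two identities in (5).

**Step 2a:** For $a,b>0$ with $\gamma:=a+b<\pi$, define
$$K_\kappa(a,b):=\frac{(\kappa+1)\sin\gamma-2(\kappa a+b)\cos\gamma-(\kappa-1)\sin(b-a)}{2\pi}.$$
Call a finite measure $\mu$ *$\kappa$-dispersed* if, for all such $a,b$,
$$\sin a\,\sin b\;x\,d\mu(x)\le\big[K_\kappa(a,b)+\cos\gamma\;\mu((x,\infty])\big]\,dx\qquad\text{on }(0,\infty).\tag{6}$$
We claim that $\nu/n$ is $(N/n)$-dispersed whenever all the $\mathcal C_\alpha$ are dilations of $N\times n$ matrices. We begin by reducing (3) to scalar relations.

Fix $z=x+\mathrm iy$ with $x,y>0$. Conjugation by $I_N\oplus(-I_n)$ preserves (3), so $G=G(z)$ is block diagonal by uniqueness. Write
$$G=W(S-\mathrm iI)W,\qquad W:=(-\operatorname{Im}G)^{1/2},$$
where $S$ is Hermitian and block diagonal. Choose orthonormal eigenvectors $e_j$ of $S$, each supported in one block, with eigenvalues
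$$t_j=\cot\vartheta_j,\qquad 0<\vartheta_j<\pi.$$
Let $\mathcal I_1$ and $\mathcal I_2$ index the blocks of sizes $N$ and $n$. Set
$$\omega_j:=\frac1{1+t_j^2},\qquad p_j:=e_j^*W^2e_j,\qquad c_{jl}:=\sum_\alpha|e_j^*W\mathcal C_\alpha We_l|^2.$$
The numbers $c_{jl}$ are symmetric and nonnegative, and they vanish when $j,l$ lie in the same block.

Multiply (3) by $W$ on both sides and take diagonal entries. The imaginary and real parts give
$$\omega_j=\sum_lc_{jl}+yp_j,\qquad -\omega_jt_j=\sum_lc_{jl}t_l-xp_j.\tag{7}$$
Thus $-t_j$ is a convex combination of $-x/y$ and of the $t_l$ from the other block.

Introduce
$$\Delta_y:=-\frac{x\operatorname{Im}\operatorname{tr}G}{\pi n},\qquad T_y:=\frac1{\pi n}\int\arg(z-\tau)\,d\nu(\tau).$$
With $\simeq$ denoting equality up to an absolute constant times $y|\operatorname{tr}G|$, we have
$$\sum_j\sin2\vartheta_j\simeq\pi n\Delta_y,\qquad\sum_{\mathcal I_1}\cos2\vartheta_j-\sum_{\mathcal I_2}\cos2\vartheta_j\simeq N-n,\qquad\sum_j2\vartheta_j\simeq2\pi nT_y+\pi n\Delta_y.\tag{8}$$

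For the first relation, sum the second identity in (7) and use the first. This gives
$$2\sum_j\omega_jt_j=x\sum_jp_j+y\sum_jp_jt_j=-x\operatorname{Im}\operatorname{tr}G+y\operatorname{Re}\operatorname{tr}G.$$
For the second, use $\cos2\vartheta_j=1-2\omega_j$ and
$$\sum_{\mathcal I_1}\omega_j-\sum_{\mathcal I_2}\omega_j=y\Big(\sum_{\mathcal I_1}p_j-\sum_{\mathcal I_2}p_j\Big).$$
For the third, (3) gives $\operatorname{tr}(G\eta(G))=z\operatorname{tr}G-n'$. Consequently,
$$(\log\det G)'=z\operatorname{tr}G'-\tfrac12\big(\operatorname{tr}(G\eta(G))\big)'=\tfrac12(z\operatorname{tr}G)'-\operatorname{tr}G.$$
The function $-\sum_j\vartheta_j$ is a continuous argument of $\det G$ on the upper half-plane. Integrating and taking imaginary parts yields
$$\sum_j\vartheta_j=\pi nT_y-\tfrac12\operatorname{Im}(z\operatorname{tr}G).$$
The constant of integration is zero, as one sees by letting $z\to\mathrm i\infty$. This proves (8).

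**Step 2b:** We now apply a convexity argument to (7). Let
$$h(\psi):=\sin\gamma+\psi\cos\gamma-\sin(\gamma+\psi).$$
This function vanishes at $0$, decreases on $[-2\gamma,0]$, and increases on $[0,2\pi-2\gamma]$. It is therefore nonnegative on $[-2\gamma,2\pi-2\gamma]$. For $c\in\{a,b\}$, set
$$g_c(t):=(1+t^2)\,h(2\operatorname{arccot}t-2c),\qquad\bar g_c(t):=g_c(\max\{t,\cot c\}),$$
where $\operatorname{arccot}$ takes values in $(0,\pi)$.

The function $\bar g_c$ is convex and nonnegative. Indeed, $g_c$ has a local minimum of value $0$ at $\cot c$, so $g_c'(\cot c)=0$ and $g_c''(\cot c)\ge0$. Moreover, $g_c$ is a quadratic polynomial plus $2\cos\gamma\,(1+t^2)\operatorname{arccot}t$. It follows that
$$g_c'''(t)=-\frac{8\cos\gamma}{(1+t^2)^2},\qquad g_c''(+\infty)=2h(-2c)\ge0.$$
Since $g_c''$ is monotone, it is nonnegative on $[\cot c,\infty)$, as required.

Next, for every real $t$,
$$g_a(t)\ge\bar g_a(t)-\bar g_b(-t).\tag{9}$$
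Note that $-\cot b<\cot a$. There are three cases.

- If $t\ge\cot a$, then (9) is an equality.
- If $-\cot b\le t\le\cot a$, then the right side is zero and the left side is nonnegative.
- If $t<-\cot b$, then (9) follows from $g_a(t)+g_b(-t)=(1+t^2)\,h(2\pi-2\gamma)\ge0$.

Assume that $y$ is so small that $-x/y\le\min\{\cot a,\cot b\}$. Then $\bar g_a$ and $\bar g_b$ vanish at $-x/y$. Jensen's inequality and (7) give
$$\sum_{j\in\mathcal I_1}\omega_j\bar g_b(-t_j)\le\sum_{j\in\mathcal I_1}\sum_{l\in\mathcal I_2}c_{jl}\,\bar g_b(t_l)\le\sum_{l\in\mathcal I_2}\omega_l\bar g_b(t_l).$$
Together with (9), this implies
$$\sum_{\mathcal I_1}\omega_jg_a(t_j)\ge\sum_{\mathcal I_1}\omega_j\bar g_a(t_j)-\sum_{\mathcal I_2}\omega_j\bar g_b(t_j).$$
Add the same inequality with $(\mathcal I_1,a)$ and $(\mathcal I_2,b)$ exchanged. The right sides cancel, leaving
$$\sum_{\mathcal I_1}h(2\vartheta_j-2a)+\sum_{\mathcal I_2}h(2\vartheta_j-2b)\ge0.$$
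By (8), the left side equals, up to $O(y|\operatorname{tr}G|)$,
$$n'\sin\gamma+\cos\gamma\,(2\pi nT_y+\pi n\Delta_y-2Na-2nb)-\pi n\Delta_y\cos(b-a)-(N-n)\sin(b-a).$$
Since $\cos(b-a)-\cos\gamma=2\sin a\sin b$, we obtain
$$\sin a\,\sin b\;\Delta_y\le K_{N/n}(a,b)+\cos\gamma\;T_y+O(y|\operatorname{tr}G|/n).$$

Integrate against a nonnegative continuous function of $x$ with compact support in $(0,\infty)$, and let $y\to0$. The measures $\Delta_y\,dx$ converge vaguely to $x\,d\nu/n$. Away from the atoms of $\nu$, the bounded functions $T_y$ and $y|\operatorname{tr}G|$ converge to $\nu((x,\infty))/n$ and $0$. This proves the claim of Step 2a.

**Step 3a:** We return to (5) and define
$$Y:=\sum_\alpha\xi_\alpha F_\alpha,\qquad X_\varepsilon:=(A+\varepsilon I)^{-1/2}\,Y\,(B+\varepsilon I)^{-1/2},\qquad 0\le\varepsilon\le1.$$
The matrix $X_0$ lies in $L_n$. Because $A$ and $B$ may be nearly singular, we first treat a fixed $\varepsilon>0$.

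Let $\mu_\varepsilon$ be the empirical distribution of the singular values of $X_\varepsilon$. Put $\phi(x):=x^2/(1+x^2)$, with $\phi(\infty):=1$. For probability measures on $[0,\infty]$ with nonincreasing quantile functions $s,s'$, we use the distance
$$\int_0^1|\phi(s)-\phi(s')|,$$
which metrizes weak convergence. The set $\mathcal S$ of $(1/\lambda)$-dispersed probability measures is closed, because (6) passes to weak limits.

Let $\mathcal Y$ and $\mathcal X_\varepsilon$ be the dilations of $Y$ and $X_\varepsilon$. Set $D:=A\oplus B$ and $D_\varepsilon:=D+\varepsilon I$. By (5), we have $D\preceq I$ and $\operatorname{tr}D=n'-2k$, and the parameters of $\mathcal X_\varepsilon$ satisfy
$$\varsigma\le\frac1\varepsilon,\qquad v^2\le\frac{2k}{d\,\varepsilon^2}\longrightarrow0.$$
Hence the error in (4) tends to zero. By the Gaussian Poincaré inequality, so does the variance of $n^{-1}\operatorname{tr}(zI-\mathcal X_\varepsilon)^{-1}$.

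Along any subsequence on which $\nu/n$ converges, $\mu_\varepsilon$ therefore converges in probability, and the two limits agree on $(0,\infty)$. Step 2 gives
$$\mathbb E\operatorname{dist}(\mu_\varepsilon,\mathcal S)\to0.\tag{10}$$

We also need the scale of $\mu_\varepsilon$. Over positive definite block diagonal matrices $P=P_1\oplus P_2$, minimize the coercive function
$$\Psi(P):=\sum_\alpha\operatorname{tr}(F_\alpha^*P_1F_\alpha P_2)+\operatorname{tr}(D_\varepsilon P)-\log\det P.$$
The stationarity equation says that $-\mathrm iD_\varepsilon^{1/2}PD_\varepsilon^{1/2}$ solves (3) for $\mathcal X_\varepsilon$ at $z=\mathrm i$. By (4), the matrix $R_\varepsilon:=(\mathrm iD_\varepsilon-\mathcal Y)^{-1}$ thus satisfies
$$\|\mathbb ER_\varepsilon+\mathrm iP\|\to0.\tag{11}$$

Diagonalize $P_1,P_2$ and use $xx'\ge1+\log x+\log x'$. With (5), this shows that the first sum in $\Psi$ is at least $k+\operatorname{tr}((I-D)\log P)$. The inequality $\Psi(P)\le\Psi(I)$ then gives
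$$\operatorname{tr}\big(D(P-I-\log P)\big)+\varepsilon\operatorname{tr}P\le\varepsilon n'.$$
Since $x-1-\log x\ge(\sqrt x-1)^2$, we conclude, using Cauchy–Schwarz for the second bound, that
$$\operatorname{tr}P\le n',\qquad|\operatorname{tr}(D(P-I))|\le2\sqrt\varepsilon\,n'.\tag{12}$$

Now consider
$$H_\varepsilon:=-\operatorname{Im}\operatorname{tr}(D_\varepsilon R_\varepsilon)=\operatorname{tr}(I+\mathcal X_\varepsilon^2)^{-1}=n'-2n\int\phi\,d\mu_\varepsilon.$$
By (11) and (12), its mean is $n'-2k+O(\sqrt\varepsilon\,n)+o(n)$. Its variance is $o(n^2)$. Therefore
$$\limsup_n\ \mathbb E\Big|\int\phi\,d\mu_\varepsilon-\rho\Big|=O(\sqrt\varepsilon).\tag{13}$$

**Step 3b:** We remove the regularization. The definitions of $R_\varepsilon$ and $H_\varepsilon$ also make sense for $\varepsilon=0$. The resolvent identity gives
$$Q:=-\operatorname{Im}\operatorname{tr}R_\varepsilon=\|R_\varepsilon D^{1/2}\|_F^2+\varepsilon\|R_\varepsilon\|_F^2,$$
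and $\mathbb EQ\le n'+o(n)$ by (11) and (12).

It follows that $R_\varepsilon^{-1}$ has at most $4\varepsilon^{1/3}Q$ singular values below $2\varepsilon^{2/3}$. Since $\|R_\varepsilon^{-1}-R_0^{-1}\|=\varepsilon$, the matrix $R_0$ has at most that many singular values above $\varepsilon^{-2/3}$. Consequently,
$$\Xi:=D^{1/2}(R_0-R_\varepsilon)D^{1/2}=\mathrm i\varepsilon\,D^{1/2}R_0R_\varepsilon D^{1/2}$$
is within Frobenius distance $\varepsilon^{1/3}\sqrt Q$ of a matrix of rank at most $4\varepsilon^{1/3}Q$.

Also $\|\Xi\|\le2$, because $D_\varepsilon^{1/2}R_\varepsilon D_\varepsilon^{1/2}=(\mathrm iI-\mathcal X_\varepsilon)^{-1}$ is a contraction for every $\varepsilon\ge0$. Summing the singular values of $\Xi$, we get
$$H_\varepsilon-H_0=\operatorname{Im}\operatorname{tr}\Xi+\varepsilon Q\le8\varepsilon^{1/3}Q+\varepsilon^{1/3}\sqrt{n'Q}+\varepsilon Q.$$
Since $\sigma_j(X_\varepsilon)\le\sigma_j(X_0)$ for every $j$, we have $\operatorname{dist}(\mu_0,\mu_\varepsilon)=(H_\varepsilon-H_0)/(2n)$. Thus
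$$\limsup_n\ \mathbb E\operatorname{dist}(\mu_0,\mu_\varepsilon)=O(\varepsilon^{1/3}).$$
Combining this with (10) and (13), and letting $\varepsilon\to0$, yields
$$\mathbb E\Big[\operatorname{dist}(\mu_0,\mathcal S)+\Big|\int\phi\,d\mu_0-\rho\Big|\Big]\to0.$$

We can therefore choose realizations $M_n\in L_n$ of $X_0$ whose singular value distributions converge, along a subsequence, to some $\mu\in\mathcal S$ with $\int\phi\,d\mu=\rho$. Their profiles converge almost everywhere to the nonincreasing quantile function $s$ of $\mu$.

**Step 4:** It remains to compare $s$ with $q$. By (6), the function $T(x):=\mu((x,\infty])$ is locally Lipschitz on $(0,\infty)$. For almost every $x$, it satisfies
$$\sin a\,\sin b\;x|T'(x)|\le K_\kappa(a,b)+\cos\gamma\;T(x),\qquad\kappa:=1/\lambda.\tag{14}$$
By continuity in $a,b$, this holds for all admissible $a,b$ at once.

Given $u\in(0,1)$, consider the triangle with base $q(u)$ and other sides $1$ and $\sqrt\lambda$. Let $a$ and $b$ be the angles that these two sides make with the base. Then
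$$\sin a=\sqrt\lambda\sin b,\qquad q(u)=\cos a+\sqrt\lambda\cos b.$$
By Heron's formula, the integrand in (2) equals $2\kappa\sin a/\pi$ at $x=q(u)$. Therefore $\Delta(u):=q(u)/|q'(u)|$ satisfies
$$\pi\Delta(u)=\kappa\sin2a+\sin2b,\qquad 2\pi u+\pi\Delta(u)=2(\kappa a+b).$$
The second identity holds in the limit $u\to0$, and it is checked by differentiating, using $dq=-\sin a\,(da+db)$.

We also have $\kappa\cos2a-\cos2b=\kappa-1$. Expanding $\sin\gamma$ both as $\sin(2a+(b-a))$ and as $\sin(2b-(b-a))$ gives
$$(\kappa+1)\sin\gamma=\pi\Delta(u)\cos(b-a)+(\kappa-1)\sin(b-a).$$
Substituting into the definition of $K_\kappa$, we find
$$K_\kappa(a,b)+u\cos\gamma=\sin a\,\sin b\;\Delta(u).$$

Apply (14) with the angles belonging to $u=T(x)$. We obtain $x|T'(x)|\le\Delta(T(x))$ for almost every $x$ with $0<T(x)<1$. Equivalently, $q(T(x))/x$ is nonincreasing on that interval.

Let $u<u'$. If $s(u)=\infty$ or $s(u')=0$, then $s(u)/q(u)\ge s(u')/q(u')$ trivially. Otherwise, continuity gives $T(s(u))=u$ and $T(s(u'))=u'$, and the same inequality follows from the preceding paragraph. Hence $s/q$ is nonincreasing.

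Finally, let $w_-\ge w_+$ be the left and right limits of $s/q$ at $\rho$. If $w_-=0$, then $\int_0^1\phi(s)<\rho$. If $w_+=\infty$, then $\int_0^1\phi(s)>\rho$. Both are impossible, so there is a finite $c>0$ in $[w_+,w_-]$. Replacing $M_n$ by $M_n/c$ completes the proof. □

We turn to low-rank recovery. Define
$$\rho_f:=\max\Big\{\rho\in[0,1]:\ \int_0^\rho f(tq(u))\,du\le\int_\rho^1f(tq(u))\,du\ \text{ for all }t>0\Big\}.$$
Part (a) below is the main consequence of Theorem 1. Parts (b) and (c) use standard concentration arguments. They show that the constant in (a) is optimal and that, over $\mathbb R$, the assumption on the dimension is needed.

**Theorem 2.** Let $n/N\to\lambda\in(0,1]$, and consider linear maps $\mathcal A_n:\mathbb K^{N\times n}\to\mathbb K^{Nn-d_n}$.

(a) If $d_n/n\to\infty$, then every choice of such maps satisfies $\limsup_n r_f(\mathcal A_n)/n\le\rho_f$.

(b) For each $\rho<\rho_f$, there is $c>0$ such that, if $d_n\le cn^2$, standard Gaussian maps satisfy $r_f(\mathcal A_n)\ge\lfloor\rho n\rfloor$ with probability tending to one.

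(c) Let $\mathbb K=\mathbb R$. For each $\rho<1/2$, there is $c>0$ such that, if $d_n\le cn$ and $n$ is large, some map satisfies $r_f(\mathcal A_n)\ge\lfloor\rho n\rfloor$.

In particular, if $d_n/n\to\infty$ and $d_n/n^2\to0$, then
$$\max_{\mathcal A_n}\ r_f(\mathcal A_n)=(\rho_f+o(1))\,n.$$

*Proof.* (a) Suppose that $r_f(\mathcal A_n)\ge\rho'n$ for infinitely many $n$, and let $0<\rho<\rho'$. By (1), the nonzero elements of $\ker\mathcal A_n$ have rank larger than $\rho n$. Take $M_n\in\ker\mathcal A_n$ from Theorem 1. For every $t>0$, (1) gives
$$\int_0^{\rho}f(t\,s_{M_n})\le\int_{\rho'}^1f(t\,s_{M_n}).$$
The function $f$ is nondecreasing, and it is continuous on $(0,\infty)$. The profiles are eventually uniformly bounded on $(\rho',1)$, because they are monotone and converge to a finite value at some point of $(\rho,\rho')$.

Apply Fatou's lemma on the left and its reverse form on the right. Since $w\ge1$ on $(0,\rho)$ and $w\le1$ on $(\rho,1)$, we get
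$$\int_0^\rho f(tq)\le\int_{\rho}^1f(tq).$$
Thus $\rho\le\rho_f$. Letting $\rho$ increase to $\rho'$ proves (a).

For (b) and (c), set $(s,\rho_*):=(q,\rho_f)$ and $(s,\rho_*):=(1,1/2)$, respectively. In both cases $\|s\|_{L_2}=1$. Fix $\rho<\rho_*$. We need two observations.

First, there is $\varepsilon\in(0,1/4)$ such that $\|s_M-s\|_{L_2}\le4\varepsilon$ implies the inequality in (1), with $r=\lfloor\rho n\rfloor$, for all nonzero multiples of $M$. To see this, put $f_t:=f(t\,\cdot)/f(t)$. Concavity gives
$$\min\{1,x\}\le f_t(x)\le\max\{1,x\},\qquad|f_t(x)-f_t(x')|\le|x-x'|\,\frac{f_t(x')}{x'}\quad(x'>0).$$
For $0<\theta\le1$ and every $t>0$, it follows that
$$\int_0^1|f_t(s_M)-f_t(s)|\le\frac{\|s_M-s\|_{L_2}}\theta+\big|\{s<\theta\}\big|,$$
while
$$\int_\rho^1f_t(s)-\int_0^\rho f_t(s)\ge2\int_\rho^{\rho_*}\min\{1,s\}>0.$$
It suffices to choose $\theta$, and then $\varepsilon$, small enough.

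Second, let $x\mapsto M(x)$ be a random linear map on $\mathbb K^{d_n}$. Suppose that, for each unit vector $x$,
$$\mathbb P\big(\|s_{M(x)}-s\|_{L_2}>\varepsilon\big)\le\beta.$$
Then, with probability at least $1-(3/\varepsilon)^{2d_n}\beta$, we have $\|s_{M(x)}-s\|_{L_2}\le4\varepsilon$ for all unit $x$. In particular, the map is injective. Indeed, a union bound handles an $\varepsilon$-net of the sphere, and it gives
$$\sup_{\|x\|_2=1}\frac{\|M(x)\|_F}{\sqrt n}\le\frac{1+\varepsilon}{1-\varepsilon}\le3.$$
Mirsky's inequality $\|s_M-s_{M'}\|_{L_2}\le\|M-M'\|_F/\sqrt n$ then extends the estimate to the whole sphere.

(b) The kernel of a standard Gaussian map is distributed as the range of $M(x)=N^{-1/2}\sum_{\alpha\le d_n}x_\alpha G_\alpha$, where the $G_\alpha$ are independent standard Gaussian matrices. For a unit vector $x$, the Marchenko–Pastur theorem and the convergence of second moments give $\mathbb E\|s_{M(x)}-q\|_{L_2}\to0$. For large $n$, Gaussian concentration allows $\beta=\exp(-\varepsilon^2Nn/8)$. The two observations prove (b).

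(c) Fix an integer $\ell\ge32/\varepsilon^2$. Take real symmetric anticommuting involutions $U_1,\dots,U_\ell$ of size $2^\ell$, as in the classical Hurwitz–Radon construction. For $y\in\mathbb R^\ell$, all singular values of $U(y):=\sum_jy_jU_j$ equal $\|y\|_2$.

Let $J:=\lfloor n/2^\ell\rfloor$, and let $G_1,\dots,G_J$ be $\ell\times d_n$ matrices with independent centered Gaussian entries of variance $1/\ell$. Define $M(x):=\bigoplus_{j\le J}U(G_jx)$, padded with zeros. For a unit vector $x$,
$$\|s_{M(x)}-1\|_{L_2}\le\Big(\frac1J\sum_{j\le J}(\|G_jx\|_2-1)^2\Big)^{1/2}+\sqrt{2^\ell/n}.$$
The first term has mean at most $\sqrt{2/\ell}\le\varepsilon/4$. For large $n$, Gaussian concentration allows $\beta=\exp(-\varepsilon^2J\ell/8)$. Hence, when $d_n\le cn$ with $c$ small, some realization satisfies both observations. Take $\mathcal A_n$ with its range as kernel. □

For $f(x)=x^p$, the constant $\rho_p:=\rho_f$ is determined by
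$$\int_0^{\rho_p}q^p=\frac12\int_0^1q^p.$$
For square matrices, Step 4 gives $q=2\cos a$ and $u=(2a-\sin2a)/\pi$. Therefore $\int_0^uq=\frac8{3\pi}\sin^3a$, and the ceiling for the nuclear norm is
$$\rho_1=\frac{2a-\sin2a}{\pi}\bigg|_{a=\arcsin2^{-1/3}}=0.2763\ldots.$$

The ordering of Schatten quasinorms noted in [5] now becomes a strict separation, which no choice of measurements can undo.

**Corollary 3.** The constant $\rho_p$ is strictly decreasing in $p\in(0,1]$ and tends to $1/2$ as $p\to0$. Consequently, for $0<p<p'\le1$, there are $\rho>0$ and $\delta<1$ with the following properties.

- With probability tending to one, Schatten $p$-minimization recovers all matrices of rank at most $\rho n$ from $\lceil\delta Nn\rceil$ Gaussian measurements.
- For large $n$, Schatten $p'$-minimization fails to do so for every sequence of maps with $\dim\ker\mathcal A_n/n\to\infty$.

*Proof.* The function $q^{p-p'}$ is strictly increasing. Multiplying $q^{p'}$ by it turns the equality that defines $\rho_{p'}$ into
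$$\int_0^{\rho_{p'}}q^p<\int_{\rho_{p'}}^1q^p.$$
Thus $\rho_p>\rho_{p'}$. The limit follows because $q^p\to1$ boundedly as $p\to0$. Now apply Theorem 2 with $\rho_{p'}<\rho<\rho_p$. □

For a fixed sampling ratio $m/(Nn)=\delta<1$, Theorem 2 shows that the best achievable value of $r_f/n$ is asymptotically at most $\rho_f$, and that it approaches $\rho_f$ as $\delta\to1$. We do not determine its exact value for each $\delta$.
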